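# Lifetime and Asymptotic Distributions of Oja's Subspace Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine for which numbers of iterations the Gaussian approximation of Delmas and Cardoso describes the Subspace Network Learning (SNL) algorithm and its smoothed version. The learning rate $\gamma$ is constant, the patterns are independent and Gaussian, and no stability hypothesis is made. We prove that, with probability tending to one, both algorithms eventually diverge. The lifetime is $\exp(\Theta(1/\gamma))$ for the SNL algorithm and $\exp((1+o(1))/(\alpha\lambda_1\gamma^2))$ for the smoothed algorithm, where $\alpha$ is the smoothing parameter and $\lambda_1$ the largest eigenvalue of the covariance matrix. From almost every initial matrix, the Gaussian approximation holds exactly when an explicit transient has ended and the lifetime has not been reached. Throughout the lifetime, we also obtain the joint limit of the subspace error and of the deviation from orthonormality, which the first-order theory does not resolve. This deviation has Gaussian fluctuations of order $\gamma^{3/2}$ around a bias of order $\gamma$ for the SNL algorithm, and a non-Gaussian limit of order $\gamma^2$ for the smoothed algorithm.

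# 1 Introduction

Estimating the dominant subspace of a covariance matrix from a stream of patterns is a basic task of signal processing and of unsupervised learning. One of its oldest neural solutions is the SNL algorithm [1], [2],

$$W_{k+1}=W_k+\gamma(I-W_kW_k^\top)x_kx_k^\top W_k, \tag{1.1}$$

whose $n\times r$ weight matrix is never explicitly orthonormalized. Let $\lambda_i$ and $v_i$ be the eigenvalues and eigenvectors of the covariance matrix, $P_*$ the projector on the $r$ dominant eigenvectors, and $P_k=W_kW_k^\top$. For independent Gaussian patterns, Delmas and Cardoso [3] obtained, as $\gamma\to0$ and $k\to\infty$,

$$\gamma^{-1/2}\mathrm{Vec}(P_k-P_*)\xrightarrow{\ \mathrm{law}\ }\mathcal N(0,C_P), \tag{1.2}$$

$$C_P=\sum_{i\le r<j}\frac{\alpha_{ij}\lambda_i\lambda_j}{2(\lambda_i-\lambda_j)}(v_i\otimes v_j+v_j\otimes v_i)(v_i\otimes v_j+v_j\otimes v_i)^\top .$$

Here $\alpha_{ij}=1$ for (1.1), and $\alpha_{ij}=\alpha/(\alpha+\lambda_i-\lambda_j)$ for the smoothed algorithm that they introduced.

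Their result leaves two questions open. First, it rests on a general theorem [4] that presupposes convergence and a stationary regime, so it does not say for which pairs $(k,\gamma)$ the limit is valid. Second, $C_P$ vanishes in the directions that measure the deviation from orthonormality. The mean square of this deviation was found in [3] to be of order $\gamma^2$ and $\gamma^4$ for the two algorithms, but by simulation.

We answer both questions. Theorem 1 shows that the algorithms have a finite lifetime $\tau$, so that (1.2) is false if $k\to\infty$ first. It gives the order of $\log\tau$ for the SNL algorithm and its exact equivalent for the smoothed algorithm. Theorem 2 replaces (1.2) by a limit law for all the degrees of freedom of $P_k$. This law holds uniformly over the lifetime, with convergence of all moments conditionally on survival. Theorem 3 shows that, for almost every $W_0$, (1.2) holds if and only if

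$$(\lambda_r-\lambda_{r+1})\gamma k-\tfrac12\log(1/\gamma)\to+\infty\qquad\text{and}\qquad \Pr(\tau\le k)\to0 . \tag{1.3}$$

Section 2 presents the algorithms and relates our results to earlier work. Section 3 studies the long-time behavior and Section 4 derives the asymptotic distributions. Section 5 draws the consequences for (1.2) and for the mean square errors. The lemmas are proved in the Appendix.

Our notation is as follows. $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\rm Fro}$ the Frobenius norm and $\|\cdot\|_p$ the $L^p$ norm of a random variable. We write $\Pi^\perp=I-\Pi$, $L=\log(1/\gamma)$ and $\mathcal F_k=\sigma(x_0,\dots,x_{k-1})$. All statements concern sufficiently small $\gamma$, and the constants $c,C$ depend neither on $\gamma$ nor on $k$. A quantity is *negligible* if it is $O(\gamma^a)$ for every $a$. A random variable is $\tilde O(b)$ if, for some $C$, its norm is at most $L^Cb$ outside an event of negligible probability. Such bounds are uniform in the time index, and so they hold simultaneously over polynomially many indices.

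# 2 The SNL and smoothed SNL algorithms

## 2.1 A common form

The patterns $x_k$ are independent with law $\mathcal N(0,R)$. The eigenvalues of $R$ satisfy

$$\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}\ge\dots\ge\lambda_n>0 .$$

Put $\delta=\lambda_r-\lambda_{r+1}$, $V=[v_1,\dots,v_r]$, $V_\perp=[v_{r+1},\dots,v_n]$, $\Lambda_1=V^\top RV$ and $\Lambda_2=V_\perp^\top RV_\perp$. The initial matrix $W_0$ is fixed, and we only require that $V^\top W_0$ be invertible. Starting from $M_0=0$, both algorithms read

$$M_{k+1}=(1-\beta)M_k+\beta x_kx_k^\top,\qquad W_{k+1}=J_kW_k, \tag{2.1}$$

$$J_k=I+(I-P_k)A_k,\qquad A_k=\gamma M_{k+1}.$$

The choice $\beta=1$ gives the SNL algorithm. The choice $\beta=\alpha\gamma$, with $\alpha>0$ fixed, gives the smoothed algorithm of [3], with the index of $W$ shifted by one. The *state* $Z_k$ is $W_k$ in the first case and $(W_k,M_k)$ in the second. Conditions on the component $M$ of a state are void for the SNL algorithm.

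Let $h=\beta\gamma$, so that $h=\gamma$ or $h=\alpha\gamma^2$. The *lifetime* is

$$\tau=\inf\{k:\|W_k\|\ge1/h\}.$$

**Lemma 1** *Let $A\succeq0$, $P=WW^\top$, $W'=W+(I-P)AW$, $F=W^\top W-I$ and $B=W^\top AW$. Primes denote the quantities associated to $W'$.*

*(a) $F'=F-BF-FB+W^\top A(I-P)^2AW$.*

*(b) If $\|W\|^2\le2$ and $\|A\|\le2$, then $\|W'\|^2\le2$.*

*(c) If $u$ is a top left singular vector of $W$, then $\|W'\|\ge\|W\|\,[(\|W\|^2-1)u^\top Au-1]$.*

*(d) If $A=suu^\top$ with $\|u\|=1$, and $e=u^\top Pu-1$, then $1+e'=(1+e)(1-se)^2$.*

The next lemma justifies the word lifetime, and the one after it controls the gain $A_k$.

**Lemma 2** *(a) Given $\mathcal F_\tau$ and $\tau<\infty$, with probability at least $1-Ch^{1/4}$ we have $\|W_{k+1}\|\ge\|W_k\|^{3/2}$ for all $k\ge\tau$.*

*(b) For every $\epsilon>0$ there is a constant $\theta$ such that $\Pr(\tau\le k+L\mid\mathcal F_k)\ge e^{-\epsilon/h}$ on $\{\|W_k\|\ge\theta\}$.*

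**Lemma 3** *(a) $\sup_k\Pr(\|A_k\|>2)\le\exp(-(1-o(1))/(\lambda_1h))$.*

*(b) For the smoothed algorithm and every $\eta>0$, there is $t_0$ such that $\Pr(\|M_k-R\|>\eta)$ is negligible uniformly in $k\ge t_0/\gamma$.*

## 2.2 The associated differential equation

We allow for a time-dependent covariance $R'(t)$, which equals $R$ unless otherwise stated. The ordinary differential equation (ODE) associated to (2.1) is

$$\dot W=(I-WW^\top)MW, \tag{2.2}$$

with $M=R'$ for the SNL algorithm and $\dot M=\alpha(R'-M)$ for the smoothed algorithm. We have $W(t)=J(t)W(0)$, where $\dot J=(I-P)MJ$ and $J(0)=I$. When $U=V^\top W$ is invertible, we set

$$T=V_\perp^\top WU^{-1},\qquad H=UU^\top,\qquad\text{so that}\qquad P=(V+V_\perp T)H(V+V_\perp T)^\top. \tag{2.3}$$

The rows of $(n-r)\times r$ matrices are indexed by $j=r+1,\dots,n$.

**Lemma 4** *Let $M(t)\succeq0$.*

*(a) Solutions of (2.2) are global and have constant rank. Each nonzero squared singular value $g$ of $W$ satisfies*

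$$\frac1{g(t)}-1=\Big(\frac1{g(0)}-1\Big)\exp\Big(-2\int_0^tu^\top Mu\Big),$$

*where $u$ is at each time a unit vector in the range of $W$.*

*(b) If $W$ has rank $r$, the orthogonal projector $\Pi$ on its range satisfies $\dot\Pi=\Pi^\perp M\Pi+\Pi M\Pi^\perp$.*

*(c) Suppose that $V^\top W(0)$ is invertible and $M(t)=a(t)R$, with $a=1$ or $a=1-e^{-\alpha t}$. Then $V^\top W(t)$ stays invertible, $T_{ji}(t)=T_{ji}(0)\exp(-(\lambda_i-\lambda_j)\int_0^ta)$, and $P(t)-P_*=O(e^{-\delta t})$.*

**Lemma 5** *Let the $x_k$ be independent with laws $\mathcal N(0,R'(\gamma k))$, where $R'$ is smooth and positive definite. Fix $t_*,\epsilon>0$ and a bounded set of initial states. Uniformly over this set, with probability at least $1-e^{-c/\gamma}$,*

$$\|Z_k-Z(\gamma k)\|+\|J_{k-1}\cdots J_0-J(\gamma k)\|\le\epsilon\qquad\text{for all }k\le t_*/\gamma .$$

As observed in [3], $P$ and $M$ evolve autonomously. We may therefore use the coordinates $\xi=(T,H-I)$ for the SNL algorithm and $\xi=(T,H-I,M-R)$ for the smoothed one. Define

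$$\mathcal GX=X\Lambda_1-\Lambda_2X,\qquad \mathcal LY=\Lambda_1Y+Y\Lambda_1 .$$

Linearizing $\dot P=MP+PM-2PMP$ at $\xi=0$ gives the derivative $D$ of the mean field:

$$D(T,Y)=(-\mathcal GT,\,-\mathcal LY)\qquad\text{or}\qquad D(T,Y,S)=(V_\perp^\top SV-\mathcal GT,\,-\mathcal LY,\,-\alpha S). \tag{2.4}$$

Its eigenvalues are negative. Hence there are a Euclidean norm $\|\cdot\|_*$ and $c>0$ such that $\|I+\gamma D\|_*\le1-c\gamma$ and, near zero, $\|\xi(t)\|_*\le e^{-ct}\|\xi(0)\|_*$. For small $\rho$, we denote by $\mathcal K_\rho$ the compact set of states with $\|\xi\|_*\le\rho$.

## 2.3 Connections with other results

The global convergence of Oja's equation is due to Yan, Helmke and Moore [5], and Lemma 4 is a variant of their analysis. Karhunen [6] found the conditions on the gain under which (1.1) stays bounded. Lemma 1(b) is a version of his criterion for gains of any rank. Gaussian patterns violate it from time to time. Chou and Wang [7] proved convergence rates for (1.1) with $r=1$ and bounded patterns.

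Later distributional results mostly concern the version of Oja's algorithm that is orthonormalized at each step: see [8], [9] for $r=1$, and Xu and Li [10], who use the coordinate $T$, for general $r$. The last two papers allow non-Gaussian patterns and growing dimension, which we do not. Their horizon is of order $\gamma^{-1}\log(1/\gamma)$, and their algorithm can neither diverge nor deviate from orthonormality. The general steady-state approximations [11], [12] reach the rate $\sqrt\gamma$, but their Gaussian limits are established for globally contractive mean fields. The field (2.2) is cubic and has many unstable equilibria.

We also borrow some ideas. Divergence through a rare doubly exponential cascade is known for Euler schemes [13]. The chaotic behavior of a deterministic single neuron with large gain was studied in [14]. The change of measure in Section 3.2.3 is in the spirit of Freidlin and Wentzell [15], and Lemmas 5 and 7 are standard in kind [4].

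# 3 Long-time behavior

During its lifetime, the algorithm can approach unstable equilibria, nearly lose rank, or make large excursions. A local analysis does not show that it recovers from these events. We prove here that it does, as long as it survives.

## 3.1 A short review of the general results used

Burkholder's inequality [16] gives $\|\sum d_j\|_p\le Cp(\sum\|d_j\|_p^2)^{1/2}$ for martingale differences $d_j$ and $p\ge2$. Let $q_j$ be polynomials of bounded degree whose coefficients are $\mathcal F_j$-measurable and $\tilde O(b_j)$, with $b_j$ deterministic. Then

$$\sum_j\big(q_j(x_j)-\mathrm E[q_j(x_j)\mid\mathcal F_j]\big)=\tilde O\Big(\big(\textstyle\sum_jb_j^2\big)^{1/2}\Big). \tag{3.1}$$

To see this, replace $q_j$ by zero when its coefficients exceed their bound, and apply Markov's inequality with $p=L^2$. The sum may have polynomially many terms, or any number of terms if the coefficients are deterministic.

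The Carbery–Wright inequality [17] states that a nonzero real polynomial $Q$ of degree at most $d$ in a nondegenerate Gaussian vector satisfies

$$\Pr(|Q|\le s\|Q\|_2)\le Cd\,s^{1/d}\qquad(s>0). \tag{3.2}$$

Bentkus's theorem [18], [19] concerns independent centered vectors $y_j$ of fixed dimension whose sum has identity covariance. It states that the law of the sum differs from $\mathcal N(0,I)$ by at most $C\sum\mathrm E\|y_j\|^3$ on every convex set. Moreover, the $\epsilon$-neighborhood of the boundary of a convex set has standard Gaussian measure at most $C\epsilon$ [19].

Finally, the relative entropy of two laws satisfies $\mathrm{KL}(\Pr'\|\Pr)\ge\Pr'(\mathcal E)\log(1/\Pr(\mathcal E))-\log2$ for every event $\mathcal E$. Thus

$$\Pr{}'(\mathcal E)\ge\tfrac12\quad\Longrightarrow\quad\Pr(\mathcal E)\ge\tfrac14e^{-2\,\mathrm{KL}(\Pr'\|\Pr)}. \tag{3.3}$$

## 3.2 Return to the equilibrium

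For a set $\mathcal C$ of states, put $\pi_k(\mathcal C)=\Pr(\tau>k,\ Z_k\notin\mathcal C)$.

**Proposition 1** *For every small $\rho>0$ there is $t_0$ such that $\pi_k(\mathcal K_\rho)$ is negligible uniformly in $t_0/\gamma\le k\le e^{1/h^2}$.*

We use the following inequality repeatedly. Suppose that, for all $k$,

- $\Pr(\tau\le k+N\text{ or }Z_{k+N}\in\mathcal C\mid\mathcal F_k)\ge p$ on $\{\tau>k,\ Z_k\in\mathcal D\}$;
- $\Pr(Z_k\in\mathcal C,\ Z_{k+N}\notin\mathcal C)\le q$.

Since $\Pr(\tau>k,\ Z_k\in\mathcal D\setminus\mathcal C)\ge\pi_k(\mathcal C)-\pi_k(\mathcal D)$, we get $\pi_{k+N}(\mathcal C)\le(1-p)\pi_k(\mathcal C)+p\pi_k(\mathcal D)+q$. By iteration,

$$\pi_{k+jN}(\mathcal C)\le(1-p)^j\pi_k(\mathcal C)+\max_{0\le i<j}\pi_{k+iN}(\mathcal D)+q/p . \tag{3.4}$$

The proof of Proposition 1 has three steps, each with some $N=O(1/\gamma)$, and $t_0$ may increase from one step to the next. The first block is always covered by Lemmas 4(c) and 5. Indeed, for $t_0$ large and outside a negligible event, the weights are bounded up to time $t_0/\gamma+N$, and the state lies in $\mathcal K_\rho$ throughout $[t_0/\gamma,\,t_0/\gamma+N]$.

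Call a state *regular* if $\|M-R\|\le\lambda_n/2$. The ODE started from a regular state has $M(t)\succeq(\lambda_n/2)I$.

### 3.2.1 The largest singular value

Let $\mathcal C_1=\{\|W\|^2\le2\}$, and let $\mathcal D$ be the set of regular states. Take $\theta$ from Lemma 2(b) with $\epsilon=1/(2\lambda_1)$. By Lemma 4(a), there is $t_1$ such that every solution started from a regular state with $\|W\|\le\theta$ has $\|W(t)\|^2\le3/2$ for $t\ge t_1$. Put $N=\lceil t_1/\gamma\rceil$.

Apply Lemma 5 if $\|W_k\|\le\theta$, and Lemma 2(b) otherwise. This gives the first hypothesis of (3.4) with $p=e^{-1/(2\lambda_1h)}$. Lemmas 1(b) and 3(a) give the second with $q=N\exp(-(1-o(1))/(\lambda_1h))$. The ratio $q/p$ is negligible, and so is $\pi_k(\mathcal D)$ by Lemma 3(b). Thus $\pi_k(\mathcal C_1)$ is negligible uniformly in $k\ge t_0/\gamma$.

### 3.2.2 The smallest singular value

A single large pattern can make $J_k$ nearly singular. The resulting loss is limited by the following lemma.

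**Lemma 6** *For $k\ge n$, $J_k$ is almost surely invertible, and $\eta_k=1_{\tau>k}\log_2^+\|J_k^{-1}\|$ satisfies $\|\eta_k\|_2\le CL$.*

Let $\sigma(W)$ be the smallest singular value of $W$, and let $\ell_k=\log_2^+(1/(4\sigma(W_k)))$. Take now $N=\lceil t_1/\gamma\rceil$ with $e^{-\lambda_nt_1/2}=1/8$.

Suppose that $Z_k\in\mathcal C_1$ is regular and of full rank, and start the ODE there. Lemma 4(a) gives $1/\sigma(W(\gamma N))\le1+1/(8\sigma(W_k))$. Also

$$W_{k+N}=\big[J_{k+N-1}\cdots J_k\,J(\gamma N)^{-1}\big]W(\gamma N).$$

The matrix $J(\gamma N)^{-1}$ is uniformly bounded. By Lemma 5, the bracket is therefore within $1/2$ of the identity outside a negligible event. In that case $1/\sigma(W_{k+N})\le2+1/(4\sigma(W_k))$, which implies $\ell_{k+N}\le(\ell_k-1)^+$. Together with Section 3.2.1 and Lemma 3(b), this shows that

$$\mathcal B_k=\{\tau>k+N,\ \ell_{k+N}>(\ell_k-1)^+\}$$

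has negligible probability, uniformly in $k\ge t_0/\gamma$.

Put $\zeta_k=1_{\mathcal B_k}(1+\sum_{i=k}^{k+N-1}\eta_i)$. By Lemma 6 and the Cauchy–Schwarz inequality, $\bar\zeta=\sup_{k\ge t_0/\gamma}\mathrm E\zeta_k$ is negligible. On $\{\tau>k+N\}$ we have

$$\ell_{k+N}\le(\ell_k-1)^++\zeta_k . \tag{3.5}$$

Suppose that $\ell$ vanishes on the first block, while $\tau>k$ and $\ell_k>0$ at a later time $k$. Let $m\ge1$ be minimal with $\ell_{k-mN}\le1$. Summing (3.5) gives $\sum_{j=1}^m\zeta_{k-jN}>m-1$. Each nonzero $\zeta$ is at least $1$, so this sum is at least $m/2$.

Set $\zeta_j=0$ for $j<t_0/\gamma$. If $2^{i-1}<m\le2^i$, then $\sum_{j=1}^{2^i}\zeta_{k-jN}\ge2^i/4$. For each $i$, Markov's inequality bounds the probability of this event by $4\bar\zeta$. When $k\le e^{1/h^2}$, only $O(h^{-2})$ values of $i$ occur. Hence $\pi_k(\mathcal C_2)$ is negligible in the range of Proposition 1, where

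$$\mathcal C_2=\{\sigma(W)\ge1/4,\ \|W\|^2\le2\}.$$

### 3.2.3 Escape from the unstable equilibria

By Lemma 5, the algorithm started in $\mathcal K_\rho$ lies in $\mathcal K_\rho$ at all times between $1/\gamma$ and $3/\gamma$, except with probability $e^{-c_0/\gamma}$. Thus, for $\mathcal C=\mathcal K_\rho$ and any $N\ge1/\gamma$, we may take $q=Ne^{-c_0/\gamma}$.

To bound $p$, fix a matrix $W$ satisfying the conditions of $\mathcal C_2$. Let $\chi$ be a smooth function equal to $0$ near $t=0$ and to $1$ for $t\ge1/2$. For small $s\ne0$, let $\Pi(t)$ be the orthogonal projector on the range of $e^{tR}(W+s\chi(t)V)$, and define

$$M(t)=R+\dot\Pi-\Pi^\perp R\Pi-\Pi R\Pi^\perp .$$

The difference $M-R$ is $O(s)$ in $C^1$ norm, and it vanishes near $0$ and for $t\ge1/2$. This path $M$ is produced by the covariance $R'=M$ for the SNL algorithm, and by $R'=M+\dot M/\alpha$ for the smoothed one. Both are positive definite for small $s$.

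Since $\dot\Pi=\Pi^\perp\dot\Pi\Pi+\Pi\dot\Pi\Pi^\perp$, the curve $\Pi$ solves the equation of Lemma 4(b). It therefore gives the range of the solution of (2.2) started at $W$. The matrix $V^\top W+sI$ is invertible for all small $s\neq0$, so this solution converges to the equilibrium by Lemma 4(c).

The relative entropy of the patterns $\mathcal N(0,R'(\gamma j))$, $j\ge0$, with respect to the true patterns is $O(s^2/\gamma)$. Choose $s$ so that it is at most $c_0/(4\gamma)$.

Under this same $R'$, all states near $W$, with $M$ near $R$, enter the interior of $\mathcal K_{\rho/2}$ at a common time $t\ge1$ and remain there. Take a finite cover of the compact set of matrices $W$. We obtain $\eta>0$, $t_2\ge1$ and finitely many paths $R'$ such that every state of $\mathcal D=\mathcal C_2\cap\{\|M-R\|\le\eta\}$ is brought into $\mathcal K_{\rho/2}$ by time $t_2$ under one of these paths.

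Lemma 5 and (3.3) now give $p=\frac14e^{-c_0/(2\gamma)}$ for $N=\lceil t_2/\gamma\rceil$. Both $q/p$ and $\pi_k(\mathcal D)$ are negligible, and (3.4) proves Proposition 1. ∎

## 3.3 The lifetime

**Theorem 1** *Let $\kappa=1/\lambda_1$ for the smoothed algorithm, and $\kappa=(10+2\log(\lambda_1/\lambda_{r+1}))/\lambda_1$ for the SNL algorithm. For every $\epsilon>0$, outside an event of negligible probability,*

$$1/\lambda_1-\epsilon\le h\log\tau\le\kappa+\epsilon .$$

*In particular, $\gamma^2\log\tau\to1/(\alpha\lambda_1)$ in probability for the smoothed algorithm. For both algorithms, $\|W_k\|\to\infty$ as $k\to\infty$ with probability $1-O(h^{1/4})$.*

**Proof** Outside a negligible event, the algorithm is alive and in $\mathcal C_1$ at time $\lceil t_0/\gamma\rceil$. By Lemma 1(b), it stays there until some $\|A_k\|$ exceeds $2$. Lemma 3(a) and a union bound give the lower bound.

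For the upper bound, put $z_j=\sqrt h\,x_{k+j}$, so that $A_{k+j}=(1-\beta)A_{k+j-1}+z_jz_j^\top$. Consider first the ideal system that starts from $P=P_*$ and $A=0$, with $\beta=1$ for the SNL algorithm and $\beta=0$ for the smoothed one. We claim that, for all $\epsilon$ and $\theta$, a finite sequence $(z_j)$ with cost

$$\tfrac12\sum_jz_j^\top R^{-1}z_j\le\kappa+\epsilon$$

leads to $\|W\|>\theta$.

For odd $m$, let $u=v_1\cos\vartheta+v_{r+1}\sin\vartheta$, where $\sin^2\vartheta=\sin(3^{-m}\pi/2)$. Then

$$b_m:=u^\top R^{-1}u\le1/\lambda_1+2\cdot3^{-m}/\lambda_{r+1}.$$

With the gain $2uu^\top$, Lemma 1(d) gives the Chebyshev map $e'=4e^3-3e$, which sends $\sin\psi$ to $\sin(-3\psi)$. Initially $e=-\sin^2\vartheta=\sin((-3)^{-m}\pi/2)$. After $m$ steps with this gain, we thus have $e=1$.

*Smoothed algorithm.* Take $z_0=\sqrt2\,u$, $z_m=\sqrt a\,u$ with $a>0$, and all other $z_j=0$. The gain is $2uu^\top$ for $m$ steps and $(2+a)uu^\top$ afterwards. Each later step multiplies $1+e$ by at least $(1+a)^2$. The cost $(1+a/2)b_m$ tends to $1/\lambda_1$ as $a\to0$ and $m\to\infty$.

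*SNL algorithm.* Take $z_j=\sqrt2\,u$ for $j<m$. Then take $z_j=\sqrt{3/e}\,u$, with the current value of $e$. Each later step multiplies $1+e$ by $4$, so that $e=2\cdot4^i-1\ge4^i$ at step $m+i$. The cost is at most $(m+2)b_m$. For the least odd $m$ with $3^m\ge2\lambda_1/\lambda_{r+1}$, this is at most

$$\frac2{\lambda_1}\Big(4+\log_3\frac{2\lambda_1}{\lambda_{r+1}}\Big)\le\kappa .$$

Since $\|W\|^2\ge1+e$, the claim follows in both cases.

Choose $\theta$ from Lemma 2(b). The sequence $(z_j)$ is finite and does not depend on $\gamma$. By continuity, for small $\rho$ and $\gamma$, the true algorithm started in $\mathcal K_\rho$ also reaches $\|W\|>\theta$ whenever each $\sqrt h\,x_{k+j}$ lies in a small fixed ball around $z_j$. The Gaussian density shows that this has probability at least $e^{-(\kappa+2\epsilon)/h}$. Hence, with $N=\lceil1/\gamma\rceil$,

$$\Pr(\tau\le k+N\mid\mathcal F_k)\ge p:=e^{-(\kappa+3\epsilon)/h}\qquad\text{on }\{Z_k\in\mathcal K_\rho\}. \tag{3.6}$$

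Apply (3.4) with $\mathcal C=\emptyset$, $\mathcal D=\mathcal K_\rho$, $q=0$, $k=\lceil t_0/\gamma\rceil$ and $j=\lceil e^{(\kappa+4\epsilon)/h}\rceil$. By Proposition 1, $\Pr(\tau>k+jN)$ is negligible. As $\epsilon$ is arbitrary, this proves the upper bound. The last assertion follows from Lemma 2(a). ∎

# 4 Asymptotic distributions

## 4.1 The limit laws

We describe $P_k$ by the subspace error $X_k=\gamma^{-1/2}V_\perp^\top P_kV$ and by

$$Y_k=\begin{cases}\gamma^{-3/2}\big[V^\top(P_k^2-P_k)V-\tfrac12\gamma\mu_1I\big]&\text{(SNL)},\\[2pt] \gamma^{-2}\,V^\top(P_k^2-P_k)V&\text{(smoothed)},\end{cases}\qquad\text{where }\mu_p=\sum_{j>r}\lambda_j^p .$$

Since $P^2-P=W(W^\top W-I)W^\top$, the matrix $Y_k$ measures the deviation from orthonormality. By (2.3), we have $V_\perp^\top PV=TH$ and $V^\top(P^2-P)V=H^2-H+HT^\top TH$. The pair $(X_k,Y_k)$ therefore determines $P_k$ near $P_*$. We write $d_{ij}=\lambda_i-\lambda_j$ for $i\le r<j$, and define the limits $(X,Y)$ as follows.

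*SNL algorithm.* $X$ and $Y$ are independent centered Gaussian matrices. The entries $X_{ji}$ are independent, with variances $\lambda_i\lambda_j/(2d_{ij})$. The matrix $Y$ is symmetric, with

$$\mathrm{Var}\,Y_{ii}=\tfrac32\mu_2\lambda_i,\qquad \mathrm{Var}\,Y_{il}=\mathrm{Cov}(Y_{ii},Y_{ll})=\frac{\mu_2\lambda_i\lambda_l}{\lambda_i+\lambda_l}\quad(i<l). \tag{4.1}$$

All other covariances between its upper triangular entries vanish.

*Smoothed algorithm.* Let $(S(t),X(t))$ be the stationary solution of

$$dS_{ji}=-\alpha S_{ji}\,dt+\alpha\sqrt{\lambda_i\lambda_j}\,dw_{ji},\qquad \dot X=S-\mathcal GX, \tag{4.2}$$

where the $w_{ji}$ are independent Brownian motions. Then

$$X=X(0),\qquad Y=\int_{-\infty}^0e^{t\Lambda_1}\dot X(t)^\top\dot X(t)\,e^{t\Lambda_1}\,dt . \tag{4.3}$$

In both cases $\mathrm{Var}\,X_{ji}=\alpha_{ij}\lambda_i\lambda_j/(2d_{ij})$, so $\mathrm{Vec}(V_\perp XV^\top+VX^\top V_\perp^\top)$ has the law $\mathcal N(0,C_P)$.

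**Theorem 2** *There are constants $K,C$ such that the following hold for both algorithms, uniformly over all $k\ge KL/\gamma$ with $\Pr(\tau>k)\ge\gamma$.*

*(a) For every continuous function $\Phi$ of polynomial growth,*

$$\mathrm E[\Phi(X_k,Y_k)\mid\tau>k]\longrightarrow\mathrm E\,\Phi(X,Y)\qquad(\gamma\to0).$$

*(b) For every convex set $\mathcal A$,*

$$|\Pr(X_k\in\mathcal A\mid\tau>k)-\Pr(X\in\mathcal A)|\le L^C\sqrt\gamma .$$

By Theorem 1, this range contains all $k$ between $KL/\gamma$ and $e^{(1-\epsilon)/(\lambda_1h)}$. For those $k$, the conditioning removes only a negligible event. The proof occupies the rest of this section.

## 4.2 Local characterization of the algorithms

Let $\omega(x)=V_\perp^\top xx^\top V$. Its entries are centered and uncorrelated, with variances $\lambda_i\lambda_j$. Define linear recursions, started at zero, by

$$X^\circ_{j+1}=X^\circ_j-\gamma\mathcal GX^\circ_j+\sqrt\gamma\,\omega(x_j) \tag{4.4}$$

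for the SNL algorithm, and by

$$X^\circ_{j+1}=X^\circ_j+\gamma(S^\circ_j-\mathcal GX^\circ_j),\qquad S^\circ_{j+1}=(1-\alpha\gamma)S^\circ_j+\alpha\sqrt\gamma\,\omega(x_j) \tag{4.5}$$

for the smoothed algorithm.

**Lemma 7** *Fix a small $\rho$. There is $c\in(0,\delta]$ with the following property for every fixed $K$. Start the algorithm and the ODE from the initial state of Section 2.1, or from any state of $\mathcal K_\rho$. Then, uniformly over these states and over $j\le KL/\gamma$,*

$$\xi_j=\xi(\gamma j)+\xi_j^\circ+\tilde O(\gamma+\gamma^{1/2}e^{-c\gamma j}),\qquad \xi_j^\circ=\tilde O(\gamma^{1/2}).$$

*The $T$-component of $\xi_j^\circ$ is $\sqrt\gamma X_j^\circ$ and its $H$-component is zero. For the smoothed algorithm, its $M$-component $M_j^\circ$ satisfies $V_\perp^\top M_j^\circ V=\sqrt\gamma S_j^\circ$.*

Put $N=\lceil3L/(c\gamma)\rceil$ and start the algorithm in $\mathcal K_\rho$. Outside a negligible event, it survives $3N$ steps. For $N\le j\le3N$, Lemma 7 gives

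$$T_j=\sqrt\gamma X_j^\circ+\tilde O(\gamma)=\tilde O(\gamma^{1/2}),\qquad H_j=I+\tilde O(\gamma). \tag{4.6}$$

By (2.3), the two diagonal blocks of $P_j-P_*$ in the basis $[V,V_\perp]$ are $\tilde O(\gamma)$. So is $F_j=W_j^\top W_j-I$, because $U_j^\top U_j$ and $H_j$ have the same eigenvalues.

The recursion commutes with right multiplication of $W$ by an orthogonal matrix, and this operation does not change $P$. We perform it at time $N$ so that $U_N=H_N^{1/2}$. Since $U_{j+1}-U_j=V^\top(I-P_j)A_jW_j=\tilde O(\gamma^{3/2})$, we obtain

$$U_j=I+\tilde O(\gamma^{1/2}),\qquad W_j=V+\tilde O(\gamma^{1/2})\qquad(N\le j\le3N). \tag{4.7}$$

## 4.3 Study of the SNL algorithm

Put $\bar F_j=F_j-\frac12\gamma\mu_1I$ and $y=W_j^\top x_j$. Lemma 1(a) gives the exact recursion

$$\bar F_{j+1}=\bar F_j-\gamma(yy^\top\bar F_j+\bar F_jyy^\top)+\gamma^2\big(\|(I-P_j)x_j\|^2-\mu_1\big)yy^\top .$$

We write it as

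$$\bar F_{j+1}=(I-\gamma\mathcal L)\bar F_j+\gamma^2\phi(x_j)+q_j(x_j),\qquad \phi(x)=(\|V_\perp^\top x\|^2-\mu_1)V^\top xx^\top V, \tag{4.8}$$

where $q_j$ is a polynomial of degree at most four with $\mathcal F_j$-measurable coefficients. Note that $\mathrm E\phi(x)=0$. For fixed $W$ and $y=W^\top x$, the Gaussian fourth moment formula gives

$$\mathrm E\big[(\|(I-P)x\|^2-\mu_1)yy^\top\big]=\big(\mathrm{Tr}[(I-P)^2R]-\mu_1\big)W^\top RW+2W^\top R(I-P)^2RW .$$

At $W=W_j$, both terms are $\tilde O(\gamma)$. For the first, use $(I-P)^2=I-P+WFW^\top$ and the bound on the diagonal blocks of $P_j-P_*$. For the second, use $(I-P_j)RW_j=\tilde O(\gamma^{1/2})$.

Suppose that $\bar F_j=\tilde O(\gamma^a)$ on an interval, with $1\le a\le3/2$. By (4.7), the coefficients of $q_j$ are then $\tilde O(\gamma^{a+1})$. By (4.7) and the last display, its conditional mean is $\tilde O(\gamma^{a+3/2})$. By (3.1), the terms $q_j$ thus contribute $\tilde O(\gamma^{a+1/2})$ to the solution of (4.8).

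Taking $a=1$ on $[N,3N]$ shows that $\bar F_j=\tilde O(\gamma^{3/2})$ on $[2N,3N]$. Taking $a=3/2$ on the latter interval gives

$$\gamma^{-3/2}\bar F_{3N}=Y^\circ+\tilde O(\gamma^{1/2}),\qquad Y^\circ=\sqrt\gamma\sum_{j=2N}^{3N-1}(I-\gamma\mathcal L)^{3N-1-j}\phi(x_j).$$

Moreover $V^\top(P^2-P)V-\frac12\gamma\mu_1I=U\bar FU^\top+\frac12\gamma\mu_1(H-I)$. With (4.6) and (4.7), this yields

$$(X_{3N},Y_{3N})=(X^\circ_{3N},Y^\circ)+\tilde O(\gamma^{1/2}). \tag{4.9}$$

The leading pair is a sum of independent centered terms. Its moments of every order are bounded, and the third moments of its terms sum to $O(\sqrt\gamma)$. The components $X^\circ_{3N}$ and $Y^\circ$ are uncorrelated, since $\omega$ is odd and $\phi$ is even in $V_\perp^\top x$. Writing $x^{(i)}=v_i^\top x$ and using $\mathrm{Var}\|V_\perp^\top x\|^2=2\mu_2$, we sum a geometric series to get

$$\mathrm{Cov}(Y^\circ_{il},Y^\circ_{i'l'})\to\frac{2\mu_2\,\mathrm E[x^{(i)}x^{(l)}x^{(i')}x^{(l')}]}{\lambda_i+\lambda_l+\lambda_{i'}+\lambda_{l'}} .$$

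This is (4.1). Likewise, the covariance of $X^\circ_{3N}$ tends to that of $X$. Lyapunov's central limit theorem gives $(X^\circ_{3N},Y^\circ)\to(X,Y)$ in law.

## 4.4 Study of the smoothed SNL algorithm

For $N\le j<3N$, Lemma 7 and $M_{j+1}-M_j=\tilde O(\gamma)$ give

$$M_{j+1}=R+\tilde O(\gamma^{1/2}),\qquad V_\perp^\top M_{j+1}V=\sqrt\gamma S_j^\circ+\tilde O(\gamma).$$

Also $I-P_j=V_\perp V_\perp^\top-V_\perp T_jV^\top-VT_j^\top V_\perp^\top+\tilde O(\gamma)$ and $W_j=(V+V_\perp T_j)U_j$. Multiplying these expressions, we find

$$(I-P_j)M_{j+1}W_j=\sqrt\gamma\,V_\perp\Theta_j+\tilde O(\gamma),\qquad \Theta_j=S_j^\circ-\mathcal GX_j^\circ=\tilde O(1).$$

Since $W_j^\top A_jW_j=\gamma\Lambda_1+\tilde O(\gamma^{3/2})$, Lemma 1(a) becomes

$$F_{j+1}=(I-\gamma\mathcal L)F_j+\gamma^3\Theta_j^\top\Theta_j+\tilde O(\gamma^{3/2})\|F_j\|+\tilde O(\gamma^{7/2}).$$

In particular $\|F_{j+1}\|_{\rm Fro}\le(1-\gamma\lambda_r)\|F_j\|_{\rm Fro}+\tilde O(\gamma^3)$, so that $F_j=\tilde O(\gamma^2)$ on $[2N,3N]$. Solving the recursion on this interval gives

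$$\gamma^{-2}F_{3N}=Y^\circ+\tilde O(\gamma^{1/2}),\qquad Y^\circ=\gamma\sum_{j=2N}^{3N-1}(I-\gamma\mathcal L)^{3N-1-j}\,\Theta_j^\top\Theta_j .$$

As $V^\top(P^2-P)V=UFU^\top$, relation (4.9) holds again.

Interpolate $(S_j^\circ,X_j^\circ)$ linearly in the time $t=\gamma(j-3N)\le0$. Recursion (4.5) is the Euler scheme of the stable linear system (4.2), driven by independent noise with the correct covariance. By Lyapunov's theorem, its finite-dimensional laws converge to those of the stationary solution.

Burkholder's inequality bounds all the moments of this process. It also bounds the fourth moment of an increment between times $s$ and $t$ by $C|t-s|^2$. The convergence therefore holds in $C[-t_*,0]$ for every $t_*$. The part of $Y^\circ$ coming from $t<-t_*$ is $O(e^{-2\lambda_rt_*})$ in every $L^p$, and the remaining part is a Riemann sum for (4.3). Hence $(X^\circ_{3N},Y^\circ)\to(X,Y)$ in law, with bounded moments of every order.

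## 4.5 Uniformity in the number of iterations

Choose $K$ so that $KL/\gamma\ge4N$. Let $k$ be as in Theorem 2, and put $k'=k-3N$. Theorem 1 gives $k\le e^{1/h^2}$. By Proposition 1 and Lemma 7, the events $\{\tau>k\}$ and $\{\tau>k',\ Z_{k'}\in\mathcal K_\rho\}$ differ by a negligible event.

On the second event, restart the algorithm at time $k'$. Then (4.9) expresses $(X_k,Y_k)$ as $(X^\circ_{3N},Y^\circ)+\tilde O(\gamma^{1/2})$, where the leading pair depends only on $x_{k'},\dots,x_{k-1}$. This pair is independent of $\mathcal F_{k'}$, and its law does not depend on $k$.

Negligible events remain negligible after conditioning, because $\Pr(\tau>k)\ge\gamma$. They also contribute negligibly to moments, because $\|X_k\|+\|Y_k\|\le\gamma^{-C}$ on $\{\tau>k\}$. Part (a) now follows from Sections 4.3 and 4.4 by uniform integrability.

For both algorithms, $X^\circ_{3N}$ is a sum of independent centered terms whose third moments sum to $O(\sqrt\gamma)$. Its covariance is within $O(\gamma)$ of the nonsingular covariance of $X$, because the discrete and continuous Lyapunov equations differ by $O(\gamma)$ and $e^{-c\gamma N}\le\gamma^3$. Bentkus's theorem and the bound on boundary neighborhoods recalled in Section 3.1 give (b). ∎

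# 5 Analysis of the results

## 5.1 Domain of validity of the Gaussian approximation

**Theorem 3** *Suppose that the entry $(r+1,r)$ of $V_\perp^\top W_0(V^\top W_0)^{-1}$ is nonzero, which is true for almost every $W_0$. Let $k=k(\gamma)$ be arbitrary. For both algorithms, (1.2) holds as $\gamma\to0$ if and only if both conditions (1.3) hold. The second condition is satisfied if $\limsup h\log k<1/\lambda_1$, and it fails if $\limsup h\log k>\kappa$.*

**Proof** The last sentence follows from Theorem 1. By Lemma 2(a), $\Pr(\|W_k\|\ge1/h)\ge\Pr(\tau\le k)-Ch^{1/4}$, so the second condition is necessary. Assume that it holds. By passing to subsequences, it suffices to consider the following ranges of $k$.

If $k\ge KL/\gamma$, then $\delta\gamma k\ge12L$ and the first condition holds. So does (1.2), by Theorem 2 and the bound $\tilde O(\gamma)$ on the diagonal blocks of $P_k-P_*$.

If $k<KL/\gamma$, Lemma 7 gives $P_k=P(\gamma k)+\tilde O(\gamma^{1/2})$. Lemma 4(c), the identity $V_\perp^\top PV=TH$ and the hypothesis on $W_0$ give

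$$ce^{-\delta t}\le\|P(t)-P_*\|\le Ce^{-\delta t}\qquad(t\ge0). \tag{5.1}$$

When $\delta\gamma k\le L/4$, the deterministic error is at least $c\gamma^{1/4}$. Both (1.2) and the first condition then fail. When $\delta\gamma k>L/4$, the remainder in Lemma 7 is $o(\sqrt\gamma)$ in probability, and

$$\gamma^{-1/2}(P_k-P(\gamma k))-V_\perp X_k^\circ V^\top-VX_k^{\circ\top}V_\perp^\top\to0\quad\text{in probability}.$$

Since $\gamma k\to\infty$, we have $X_k^\circ\to X$ in law. Thus (1.2) holds exactly when $\gamma^{-1/2}(P(\gamma k)-P_*)\to0$. By (5.1), this is the first condition. ∎

## 5.2 Mean square errors

The expansions of Section 4 and the moment argument of Section 4.5 give, uniformly in the range of Theorem 2,

$$\mathrm E\big[\|P_k-P_*\|_{\rm Fro}^2\mid\tau>k\big]\sim\gamma\sum_{i\le r<j}\frac{\alpha_{ij}\lambda_i\lambda_j}{d_{ij}}, \tag{5.2}$$

$$\mathrm E\big[\|W_k^\top W_k-I\|_{\rm Fro}^2\mid\tau>k\big]\sim\begin{cases}\tfrac14r\mu_1^2\,\gamma^2&\text{(SNL)},\\[2pt] \mathrm E\|Y\|_{\rm Fro}^2\,\gamma^4&\text{(smoothed)}.\end{cases} \tag{5.3}$$

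The right side of (5.2) was given in [3] under the assumption that moments converge. The conditioning cannot be removed. Indeed, by (3.6) and Lemma 2(a), the divergence starts before time $(t_0+2)/\gamma$ with probability at least $e^{-C/h}$. On this event, $\|W_k\|\ge2^{(3/2)^{1/\gamma}}$ for all $k\ge KL/\gamma$. The unconditional mean square error therefore tends to infinity as $\gamma\to0$, uniformly over these $k$.

Relation (5.3) proves the two exponents observed in [3] and supplies their constants. For the smoothed algorithm, the process $\dot X_{ji}$ of (4.2) has autocovariance

$$c_{ij}(t)=\frac{\alpha^2\lambda_i\lambda_j}{2(\alpha^2-d_{ij}^2)}\big(\alpha e^{-\alpha|t|}-d_{ij}e^{-d_{ij}|t|}\big),$$

extended by continuity when $\alpha=d_{ij}$. Applying the Gaussian fourth moment formula to (4.3) gives

$$\mathrm E\|Y\|_{\rm Fro}^2=\sum_{i\le r}\Big(\sum_{j>r}\frac{\alpha^2\lambda_j}{4(\alpha+d_{ij})}\Big)^2+\sum_{i,l\le r<j}\frac{1+1_{i=l}}{\lambda_i+\lambda_l}\int_0^\infty e^{-(\lambda_i+\lambda_l)t}c_{ij}(t)c_{lj}(t)\,dt .$$

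This limit $Y$ is positive semidefinite and its diagonal entries have positive variance, so it is not Gaussian.

# 6 Conclusion

For independent Gaussian patterns, the distribution found by Delmas and Cardoso describes a metastable regime. We have characterized the iterations at which it is valid, and completed it with the law of the deviation from orthonormality. Smoothing reduces this deviation from order $\gamma$ to order $\gamma^2$, and it raises the logarithm of the lifetime from order $1/\gamma$ to $(1+o(1))/(\alpha\lambda_1\gamma^2)$. For the SNL algorithm, we have only bracketed the constant in the exponent of the lifetime. The correlated patterns also considered in [3] are not treated here.

# Appendix

**Proof of lemma 1** The increment $\Delta=(I-P)AW$ satisfies $W^\top\Delta=-FB$, which gives (a). Expanding $W'=W(I-B)+AW$ gives

$$2I-W'^\top W'=(I-B)(2I-W^\top W)(I-B)+W^\top A(2I-A)W,$$

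and (b) follows. If $u,v$ are top left and right singular vectors of $W$, then $u^\top W'v=\|W\|[1-(\|W\|^2-1)u^\top Au]$, which gives (c). In case (d), we have $W'^\top u=(1-se)W^\top u$.

**Proof of lemma 2** Let $b=\|W_k\|\ge2$, and let $u$ be an $\mathcal F_k$-measurable top left singular vector of $W_k$. We have $A_k\succeq hx_kx_k^\top$. If $h(u^\top x_k)^2\ge3b^{-3/2}$, Lemma 1(c) gives

$$\|W_{k+1}\|\ge b\big(\tfrac94b^{1/2}-1\big)\ge b^{3/2}.$$

The conditional probability of this event is at least $\Pr(g^2\ge3b^{-3/2}/(\lambda_nh))$, where $g$ is standard normal. When $b\ge1/h$, the failure probability is thus at most $Cb^{-1/4}$. Summing this bound along $b\ge h^{-(3/2)^j}$, $j\ge0$, proves (a).

When $b\ge\theta\ge2$, a run of $m=O(\log L)$ successes reaches $1/h$. Since $\Pr(g^2\ge a)\ge ce^{-a}$, this run has probability at least

$$c^m\exp\Big(-\frac3{\lambda_nh}\sum_{j\ge1}\theta^{-(3/2)^j}\Big).$$

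For $\theta$ large, this exceeds $e^{-\epsilon/h}$, which proves (b).

**Proof of lemma 3** We have $\|A_k\|\le h\sum_{j=0}^k(1-\beta)^j\|x_{k-j}\|^2$. The function $\psi(s)=\log\mathrm Ee^{s\|x\|^2}$ is finite for $s<1/(2\lambda_1)$, convex, and zero at $0$. Hence $\sum_j\psi(s(1-\beta)^j)\le\psi(s)/\beta$ for $s>0$. Chernoff's bound gives

$$\Pr(\|A_k\|>2)\le\exp\big(-(2s-\gamma\psi(s))/h\big).$$

Letting $\gamma\to0$ and then $s\uparrow1/(2\lambda_1)$ proves (a). For (b), note that $\mathrm EM_k=(1-(1-\beta)^k)R$, and that $M_k-\mathrm EM_k=\tilde O(\beta^{1/2})$ by (3.1).

**Proof of lemma 4** The matrix $G=W^\top W$ satisfies $\dot G=(I-G)W^\top MW+W^\top MW(I-G)$. Its ordered eigenvalues $g$ are locally Lipschitz. At almost every time, $\dot g=v^\top\dot Gv$ for a corresponding unit eigenvector $v$ [20, ch. II]. This gives $\dot g=2g(1-g)u^\top Mu$, with $u=Wv/\sqrt g$ when $g>0$, and (a) follows by integration.

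Differentiating $\Pi=WG^{-1}W^\top$ shows that $\dot\Pi$ is the sum of $\Pi^\perp\dot WG^{-1}W^\top$ and its transpose. Since $\Pi^\perp\dot W=\Pi^\perp MW$, we obtain (b).

In case (c), the projector on the range of $\exp(R\int_0^ta)W(0)$ solves the same equation. This gives the invertibility of $V^\top W(t)$, the formula for $T$, and $\Pi(t)-P_*=O(e^{-\delta t})$. Consequently $\liminf u^\top Mu\ge\lambda_r>\delta$, and (a) gives $P-\Pi=O(e^{-\delta t})$.

**Proof of lemma 5** Append the product $J_{k-1}\cdots J_0$ to the state, and stop when the result first leaves the unit neighborhood of the ODE solution. By Lemma 4(a), these neighborhoods lie in a fixed bounded set. Before the stop, an increment equals $\gamma$ times the ODE field, plus $O(\gamma^2)$, plus $\gamma d_k$. Here $d_k$ is a bounded $\mathcal F_k$-measurable linear map applied to $x_kx_k^\top-R'(\gamma k)$. Set $d_k=0$ after the stop.

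Each coordinate of $d_k$ has conditional moment generating function at most $e^{Cs^2}$ for small $|s|$. The exponential maximal inequality therefore gives

$$\Pr\Big(\max_{k\le t_*/\gamma}\Big\|\gamma\sum_{j<k}d_j\Big\|>\epsilon'\Big)\le e^{-c/\gamma}$$

for every fixed $\epsilon'>0$, with $c$ depending on $\epsilon'$. Outside this event, Gronwall's lemma bounds the distance to the ODE solution by $C(\epsilon'+\gamma)$, up to and including the stopping time. It remains to take $\epsilon'$ small.

**Proof of lemma 6** Condition on $\mathcal F_{k-n+1}$. Then $Q=\det J_k$ is a real polynomial in $(x_{k-n+1},\dots,x_k)$, of degree at most some $d$ depending only on $n$. We have

$$A_k=(1-\beta)^nA_{k-n}+h\sum_{j=0}^{n-1}(1-\beta)^jx_{k-j}x_{k-j}^\top .$$

Write $A_{k-n}=\sum_{j=0}^{n-1}a_ja_j^\top$ with real vectors $a_j$. We evaluate $Q$ at the *complex* point $x^*$ defined by

$$x^*_{k-j}=\sqrt{-1}\;h^{-1/2}(1-\beta)^{(n-j)/2}a_j .$$

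At this point $A_k=0$, so $Q(x^*)=1$ whatever the weight matrix. Also $\|x^*\|^2\le\mathrm{Tr}(A_{k-n})/h$.

All norms on the polynomials of degree at most $d$ are equivalent. Hence $1\le C(1+\|x^*\|)^d\|Q\|_2$, where $\|Q\|_2$ is the conditional norm. In particular $Q$ is a nonzero polynomial, so $J_k$ is almost surely invertible, and

$$\log^+\frac1{|Q|}\le\log^+\frac{\|Q\|_2}{|Q|}+C+d\log(1+\|x^*\|).$$

By (3.2), the first term on the right has bounded $L^2$ norm. By convexity, the matrices $M_j$ have uniformly bounded moments, so the last term has $L^2$ norm $O(L)$.

Finally, $\|J_k^{-1}\|\le\|J_k\|^{n-1}/|Q|$, and $\|J_k\|\le1+(1+h^{-2})\|A_k\|$ on $\{\tau>k\}$. This proves the lemma.

**Proof of lemma 7** Outside a negligible event, $\|x_j\|\le L$ for all $j\le KL/\gamma$. The ODE solutions under consideration stay in a compact subset of the coordinate domain, and they satisfy $\|\xi(t)\|\le Ce^{-ct}$. Near this subset, Taylor's formula gives

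$$\xi_{j+1}=\xi_j+\gamma f(\xi_j)+\gamma\Gamma(\xi_j)(x_jx_j^\top-R)+\tilde O(\gamma^2).$$

Here $f$ is the mean field, and the linear map $\Gamma(\xi)$ is smooth in $\xi$. We have $\Gamma(0)S=(V_\perp^\top SV,0)$ for the SNL algorithm and $\Gamma(0)S=(0,0,\alpha S)$ for the smoothed one.

Let $e_j=\xi_j-\xi(\gamma j)$ and $D_j=f'(\xi(\gamma j))=D+O(e^{-c\gamma j})$. Before the first time at which $\|e_j\|>\gamma^{1/3}$,

$$e_{j+1}=(I+\gamma D_j)e_j+\gamma\Gamma(\xi_j)(x_jx_j^\top-R)+O(\gamma\|e_j\|^2)+\tilde O(\gamma^2). \tag{A.1}$$

The matrices $I+\gamma D_j$ are deterministic, and $\|I+\gamma D_j\|_*\le1-c\gamma+C\gamma e^{-c\gamma j}$. A product of $m$ consecutive ones is thus $O(e^{-c\gamma m})$. Solving (A.1) and applying (3.1) gives $e_j=\tilde O(\gamma^{1/2})+O(\gamma^{2/3})$, up to and including the stopping time. Outside a negligible event, that time is therefore not reached, and $e_j=\tilde O(\gamma^{1/2})$.

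Define $\xi^\circ_0=0$ and $\xi^\circ_{j+1}=(I+\gamma D)\xi^\circ_j+\gamma\Gamma(0)(x_jx_j^\top-R)$. By (2.4) and (3.1), this sequence has the stated components and size. By (A.1), the difference $e_j-\xi^\circ_j$ obeys the linear recursion with matrix $I+\gamma D$ and two forcing terms:

- a remainder $\tilde O(\gamma^{3/2}e^{-c\gamma j}+\gamma^2)$;
- the martingale difference $\gamma(\Gamma(\xi_j)-\Gamma(0))(x_jx_j^\top-R)$, whose coefficients are $\tilde O(\gamma e^{-c\gamma j}+\gamma^{3/2})$.

We sum the first directly and the second by (3.1). Since $\gamma j\le KL$, each contributes $\tilde O(\gamma+\gamma^{1/2}e^{-c\gamma j})$, which completes the proof.
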